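# Distributed Lagrangian Sub-gradient Methods with Predetermined Stepsizes: Lower Bounds for All Multipliers and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed methods for Lipschitz convex programs with a shared inequality constraint. Each agent takes a sub-gradient step on its Lagrangian, averages with its neighbors, and projects onto a ball. The stepsizes are fixed in advance. The multipliers are arbitrary and may depend on the entire problem, and the output is any convex combination of the iterates. Our rates are for a fixed network, in the worst case over all dimensions and Slater margins. For every non-increasing stepsize sequence, we determine the best attainable accuracy up to a constant factor, and we show that a quadratic penalty attains it. If one such sequence must serve all horizons $T$, then objective error $O(T^{-r})$ and constraint violation $O(T^{-q})$ are attainable if and only if $r\le 1/2$ and $r+2q\le1$. The best common rate is then $T^{-1/3}$. When agents with identical data act identically, this barrier persists even without the projection. If the horizon is known, or if the stepsizes may increase, the optimal common rate is $\Theta(\sqrt{\log T/T})$.

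*Index terms:* Primal-dual method, consensus algorithm, lower bounds, stepsizes.

## I. Introduction

Projecting onto a complicated feasible set can cost more than the rest of an iteration of a distributed algorithm. Primal-dual methods avoid this cost by projecting onto a ball and enforcing the constraints through multipliers. Their iterates may be infeasible, so their accuracy has two components: the objective error and the constraint violation.

We study how small these can be for the problem
$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal X:=\{x\in\mathbb R^d: g(x)\le0\},\tag{1}$$
where agent $i$ holds $f_i$ and every agent knows $g$. Several constraints are merged by taking $g=\max_k g_k$.

Khuzani and Li [1] proposed an anytime primal-dual method for (1), with non-increasing stepsizes and a dual regularization parameter $\eta$. For $\eta\le1$, their bounds are $\widetilde O(\eta^{-2}T^{-1/2})$ for the objective error and $O(\sqrt\eta)$ for the violation. Neither bound involves the Slater margin. They point out the resulting trade-off, and they close by asking how penalty and barrier methods compare with theirs.

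We determine how much could be gained by replacing their dual update with any other rule. A trade-off remains for every rule. Its cause is the use of one predetermined, non-increasing stepsize sequence for all horizons.

### A. Contributions

We consider all methods that keep the primal step of [1] with predetermined stepsizes. The multipliers are unrestricted, and so is the convex combination of iterates that is returned. Rates refer to a fixed network and to the worst case over Lipschitz convex problems of any dimension and Slater margin.

First, we give a formula for the best accuracy attainable with any given non-increasing stepsize sequence, up to network-dependent constants (Theorem 3). A memoryless quadratic penalty attains it. Hence multipliers computed with full knowledge of the solution improve the worst case by at most a constant factor.

Second, we find the exact trade-off for anytime non-increasing stepsizes (Theorem 4). For methods in which identical agents act identically, the lower bound survives removal of the projection (Theorem 5).

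Third, we find the exact rate for arbitrary predetermined stepsizes, including its logarithm (Theorem 6). The optimal rates for the larger of the two errors are as follows.

| Predetermined stepsizes | Horizon known | Anytime |
|---|---|---|
| Non-increasing | $\sqrt{\log T/T}$ | $T^{-1/3}$ |
| Arbitrary | $\sqrt{\log T/T}$ | $\sqrt{\log T/T}$ |

### B. Related Works

Dual regularization was used for online problems by Mahdavi, Jin and Yang [2]. Jenatton, Huang and Archambeau [3] gave an anytime version whose bounds, for a fixed objective, lie on the line $r+2q=1$. Yuan and Lamperski [4] obtained the same exponents with multipliers proportional to the current violation. Distributed versions appear in [1], [5], [6], and [6] again reaches this line. The faster primal-dual rates of [7], [8] have constants that grow as the Slater margin shrinks. Theorem 4 shows that the line cannot be crossed within the anytime, non-increasing class.

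Stepsizes that react to the problem can cross it. In the centralized setting, Polyak's switching method attains $O(T^{-1/2})$ for both errors [9], [10, Sec. 3.2]. The adaptive online method of Sinha and Vaze [11] comes within a logarithm of this rate. The black-box lower bound $\Omega(T^{-1/2})$ of [12] therefore cannot explain the trade-off.

A recent violation lower bound [13] concerns one online algorithm under time-varying constraints. Lower bounds on stepsize schedules are known for the last iterate [14], [15] and for the convex hull of projected sub-gradient iterates [16], but these involve no functional constraint. We know of no earlier lower bound beyond the black-box one that holds for all multiplier rules.

Several of our tools are borrowed. Revealing one coordinate per step is the device of [12]. The multiplier rule in our upper bounds is that of [4], and it is a damped Polyak step [17]. Geometric decay and restarts of stepsizes are used in [14], [18]. Mixing two solutions that straddle a constraint is familiar from Lagrangian relaxation [19].

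### C. Organization

Section II defines the class of methods. Section III treats non-increasing stepsizes, and Section IV treats arbitrary ones. Section V evaluates the formula on standard schedules, and Section VI concludes. The proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball, and $\Pi_{\mathbb B}$ is the projection onto it. We write $[u]_+=\max\{u,0\}$, and $\mathbf 1$ is the all-ones vector. A bar denotes an average over agents, as in $\bar x(t)=\frac1n\sum_i x_i(t)$.

## II. Preliminaries

### A. The Lagrangian methods

Fix stepsizes $\alpha(t)\ge0$ that do not depend on the problem, and a weight matrix $W$. A *Lagrangian method* starts from $x_i(0)=0$ and iterates
$$\begin{aligned}y_i(t)&=x_i(t)-\alpha(t)\nabla f_i(x_i(t))-\mu_i(t)\nabla g(x_i(t)),\\ x_i(t+1)&=\Pi_{\mathbb B}\Big(\sum_{j}W_{ij}\,y_j(t)\Big).\end{aligned}\tag{2}$$
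With $\mu_i(t)=\alpha(t)\lambda_i(t)$, the first line is a sub-gradient step on $f_i+\lambda_i(t)g$. After $T$ steps, the method returns a point $\widehat x$ in the convex hull of $\{x_i(t):1\le i\le n,\ 0\le t\le T\}$. The numbers $\mu_i(t)\ge0$ and the choice of $\widehat x$ may depend on the problem and on $T$ in any way.

A method is *anonymous* if $\mu_i(t)$ does not depend on $i$ whenever all agents have the same objective and sub-gradient oracle. On such problems, all agents have the same iterates. We set $\nu=1$ for anonymous methods and $\nu=n$ for the others.

### B. Assumptions

We normalize the radius and the Lipschitz constant of [1] to one.

**Assumption 1 (Feasible set).** $\mathcal X\subseteq\mathbb B$, and $g(x)<0$ for some $x$.

**Assumption 2 (Lipschitz functions).** The functions $f_i$ and $g$ are convex and 1-Lipschitz on $\mathbb R^d$. The oracles $\nabla f_i$ and $\nabla g$ are fixed selections of sub-gradients, and they are part of the problem.

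**Assumption 3 (Weight matrix).** $W$ is doubly stochastic, and its spectral gap $\gamma:=1-\sigma_2(W)$ is positive. For $n=1$ we set $\gamma=1$.

Let $x_*$ solve (1). A method is *$(\varepsilon,\delta)$-accurate after $T$ steps* if
$$f(\widehat x)-f(x_*)\le\varepsilon\quad\text{and}\quad g(\widehat x)\le\delta$$
on every problem satisfying Assumptions 1 and 2, in every dimension.

Let $\mathcal E_T(\alpha)$ be the infimum of those $\varepsilon$ for which some Lagrangian method with stepsizes $\alpha$ is $(\varepsilon,\varepsilon)$-accurate after $T$ steps. Returning the origin shows that $\mathcal E_T(\alpha)\le1$.

## III. Non-increasing Stepsizes

Our upper bounds use one multiplier rule throughout. For an interval $I$ of steps with $A_I:=\sum_{t\in I}\alpha(t)>0$, put
$$\widehat x_I:=\frac1{A_I}\sum_{t\in I}\alpha(t)\bar x(t).$$

**Algorithm 1 (Distributed penalty method).** The inputs are the stepsizes, a tolerance $\delta$, and intervals $I_0,\dots,I_J$.

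1. Run (2) with $\mu_i(t)=\frac12[g(x_i(t))]_+$.
2. Find the first $j$ with $g(\widehat x_{I_j})\le6\delta$.
3. If $j=0$, return $\widehat x_{I_0}$. Otherwise return $\theta\widehat x_{I_{j-1}}+(1-\theta)\widehat x_{I_j}$, where $\theta=6\delta/g(\widehat x_{I_{j-1}})$.

Each agent keeps its own weighted sums. These are averaged over the network once, at the end, which takes at most $2n$ rounds along a spanning tree. Steps 2 and 3 need no values of $f$.

### A. Comparison with Related Primal-Dual Methods

For a single constraint, both algorithms of [1] are anonymous Lagrangian methods. So are the projected gradient methods of [2]–[4], applied to a fixed objective. The class allows any dual stepsize, regularization schedule or dual projection. It also contains sub-gradient steps on $f_i+\psi_t(g)$ for any non-decreasing convex penalty or barrier $\psi_t$, wherever these steps are defined.

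The class excludes problem-dependent objective stepsizes, momentum, dual averaging, and proximal subproblems involving $g$.

Algorithm 1 uses the penalty $[g]_+^2/(4\alpha(t))$. Equivalently, its multiplier maximizes the regularized Lagrangian $f_i+\lambda g-\frac\eta2\lambda^2$ of [1] with $\eta=2\alpha(t)$.

### B. Convergence Rate and Constraint Violation Bounds

We begin with a condition that the stepsizes of every accurate method must satisfy. Define
$$S_T(a):=\sum_{t<T:\ \alpha(t)\le a}\alpha(t).$$

**Lemma 1.** *Suppose a Lagrangian method is $(\varepsilon,\delta)$-accurate after $T$ steps, with $\delta\le1/(200\sqrt\nu)$. Put*
$$w:=\Big\lfloor\frac1{2\cdot10^4\nu\delta^2}\Big\rfloor,\qquad A_j:=\sum_{t=(j-1)w}^{jw-1}\alpha(t)\quad(1\le j\le T/w).$$
*Then, for every $M\in[2,1/(300\varepsilon)]$,*
$$\sum_{j:\ A_j\le33M}\min\{A_j,3M\}\ge4M.\tag{3}$$
*If the stepsizes are non-increasing, then also*
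$$S_T(33M/w)\ge M.\tag{4}$$

*Proof.* See Appendix A.

The hard problem is a linear program over a box. Its objective pushes about $\delta^{-2}$ coordinates at once, while a constraint step repairs only one. If the stepsizes in a block are too large, the unrepaired coordinates force the projection to shrink the whole iterate. This erases the progress of one further coordinate, which only the objective moves. Dividing the objective by $M$ repeats the obstruction at every scale.

The next lemma is the converse.

**Lemma 2.** *Run Step 1 of Algorithm 1 with arbitrary stepsizes.*

*(i) Let $I$ be an interval with $A_I>0$ on which $\alpha(t)\le a$. Then $F:=f(\widehat x_I)-f(x_*)$ and $G:=[g(\widehat x_I)]_+$ satisfy*
$$4aF+G^2\le\frac{10a}{A_I}+\frac{6a^2}\gamma.\tag{5}$$

*(ii) Let $0<\delta^2\le a_0\le\sqrt\gamma\,\delta$, $a_j=2^{-j}a_0$, and $J=\lfloor\log_2(a_0/\delta^2)\rfloor$. Suppose that $\alpha(t)\le a_j$ on $I_j$ and $A_{I_j}\ge a_j/\delta^2$ for $0\le j\le J$. Then Algorithm 1 is well defined and $(4\delta^2/a_0,\,12\delta)$-accurate.*

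*Proof.* See Appendix B.

Call $\delta\in(0,1]$ *admissible* if
$$S_T(a)\ge a/\delta^2\quad\text{for all }a\in[\delta^2,\delta].\tag{6}$$
Let $\rho_T(\alpha)$ be the infimum of the admissible $\delta$, or $1$ if there are none. This quantity depends only on the stepsizes.

**Theorem 3 (Best accuracy of a stepsize sequence).** *For every non-increasing $\alpha$ and every $T$,*
$$\frac{\rho_T(\alpha)}{1700\sqrt n}\le\mathcal E_T(\alpha)\le\frac{12\rho_T(\alpha)}{\sqrt\gamma}.$$
*The upper bound comes from Algorithm 1 whenever it is below one. If only anonymous methods are allowed, the factor $\sqrt n$ can be dropped.*

*Proof.* See Appendix C.

Condition (6) asks for some steps as small as $\delta^2$, and for a total stepsize of at least $1/\delta$. With a known horizon, the small steps can be saved for the end. An anytime non-increasing sequence has no such freedom.

**Theorem 4 (Anytime trade-off).** *Fix the network and let $r,q>0$. The following are equivalent.*

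*(a) Some infinite non-increasing stepsize sequence admits a Lagrangian method that is $(O(T^{-r}),O(T^{-q}))$-accurate after $T$ steps, for all $T$.*

*(b) $r\le1/2$ and $r+2q\le1$.*

*Moreover, every infinite non-increasing sequence has $\limsup_T T^{1/3}\mathcal E_T(\alpha)>0$.*

*Proof.* See Appendix D.

**Remark 1.** The hard problems depend on the target accuracy, and their Slater margin is of order $\delta$. This is necessary for a barrier of this kind. Suppose the problem has an optimal multiplier $\lambda_*$, so that $F\ge-\lambda_*G$. Take $\alpha(t)=1/\sqrt{t+1}$ and let $I$ be the last half of the steps. Then (5) gives $F=O(T^{-1/2})$ and $G=O((1+\lambda_*)T^{-1/2})$.

Since Lemma 1 relies on the projection, one might hope to avoid the barrier by enlarging the ball or removing it. Define a *relaxed method* by two changes:

- $\Pi_{\mathbb B}$ in (2) is replaced by multiplication with an arbitrary factor $\pi_i(t)\in[0,1]$.
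- The output is any point of $\mathbb B$ in the linear span of the iterates.

Anonymity now applies to $\pi_i(t)$ as well. Relaxed methods include unprojected methods, projections onto centered balls of any radius, and resets to the origin.

**Theorem 5 (Relaxed methods).** *Suppose an anonymous relaxed method with non-increasing stepsizes is $(\varepsilon,\delta)$-accurate after $T$ steps, with $\delta\le1/64$. Put $N=\lfloor(32\delta)^{-2}\rfloor$. Then*
$$S_T(72M/N)\ge M/8\quad\text{for every }M\in[2,1/(20\varepsilon)].\tag{7}$$
*Consequently, Theorem 3 (without the factor $\sqrt n$) and Theorem 4 hold for anonymous relaxed methods.*

*Proof.* See Appendix E.

## IV. Arbitrary Stepsizes

Dropping either monotonicity or the anytime requirement removes the polynomial loss. A logarithmic loss remains.

**Theorem 6 (Optimal predetermined stepsizes).**

*(i) Suppose a Lagrangian method with arbitrary stepsizes is $(\varepsilon,\delta)$-accurate after $T$ steps, with $\varepsilon\le1/600$ and $\delta\le1/(200\sqrt\nu)$. Then*
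$$T\ge\frac{\log(1/(600\varepsilon))}{4\cdot10^5\,\nu\,\delta^2}.$$

*(ii) Let $\varepsilon\le1$ and $\delta\le\sqrt\gamma\,\varepsilon$. There is a non-increasing sequence with which Algorithm 1 is $(4\varepsilon,12\delta)$-accurate after $\lceil\delta^{-2}\rceil\lfloor\log_2(2/\varepsilon)\rfloor$ steps.*

*(iii) There is one infinite sequence $\alpha$, independent of the network, such that*
$$\mathcal E_T(\alpha)\le34\sqrt{\frac{\log_2T}{\gamma T}}\quad\text{for all }T\ge8.$$

*Proof.* See Appendix F.

For small $\varepsilon$ and $\delta\le\sqrt\gamma\,\varepsilon$, anonymous methods thus have iteration complexity $\Theta(\delta^{-2}\log(1/\varepsilon))$, with absolute constants. The centralized switching method needs only $O(\delta^{-2})$ steps in this range. It also has the form (2), but it chooses $\alpha(t)$ after seeing $g(x(t))$. The logarithm is therefore exactly the price of fixing the stepsizes in advance.

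Taking $\varepsilon=\delta$ in (i), and $\varepsilon=\delta/\sqrt\gamma$ in (ii), completes the table in Section I.

## V. Examples

**Constant stepsize.** For $\alpha(t)\equiv a$, condition (6) reads $a\le\delta^2$ and $aT\ge1/\delta$. Hence
$$\rho_T=\min\{1,\max\{\sqrt a,1/(aT)\}\}.$$
Even with a known horizon, the best constant stepsize gives only $T^{-1/3}$.

**Polynomial decay.** Let $\alpha(t)=(t+1)^{-\beta}$ with $0<\beta<1$. An admissible $\delta$ must satisfy $\delta^2\ge T^{-\beta}$ and $1/\delta=O(T^{1-\beta})$. Conversely, $S_T(a)\ge T^{1-\beta}/2$ whenever $a\ge2T^{-\beta}$. Hence
$$\rho_T=\Theta(T^{-\beta/2}+T^{\beta-1}),$$
and the best exponent is $\beta=2/3$.

**The stepsize of [1].** Let $\alpha(t)=1/\sqrt{t+1}$. By (4) with $M=2$, any Lagrangian method that guarantees even the constant objective error $1/600$ has worst-case violation at least $T^{-1/4}/(1700\sqrt\nu)$. Appendix D shows that the pair $(O(T^{-1/2}),O(T^{-1/4}))$ is attained. This is therefore the limit of every modification of the dual update of [1] that keeps its stepsize.

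## VI. Conclusion and Discussion

For Lagrangian sub-gradient methods with predetermined non-increasing stepsizes, the optimal worst-case accuracy is determined by the stepsizes, up to network-dependent constants. A quadratic penalty with suitable averaging attains it. This answers the closing question of [1] within that class. The trade-off of anytime methods survives every dual update, while stepsizes that repeatedly rise and fall reduce it to a logarithm.

We have not determined the sharp dependence on the network in Theorem 3, or the rates in a fixed dimension. We also do not know whether Theorem 6(i) extends to relaxed methods with non-monotone stepsizes.

## Appendix: Proofs of Main Results

### A. Proof of Lemma 1

Let $N=\lfloor(100\delta)^{-2}\rfloor$. Then $N\ge4\nu$, $\delta\sqrt N\le1/100$, and $w=\lfloor N/(2\nu)\rfloor\ge2$. We record for later use that
$$w\ge\frac1{4\cdot10^4\nu\delta^2}.\tag{8}$$

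For $x=(h,s)\in\mathbb R^N\times\mathbb R$, give every agent the functions
$$f_i(x)=-\frac1M\Big(\frac1{\sqrt N}\sum_{k=1}^Nh_k+\frac s{22}\Big),\qquad g(x)=\max\Big\{\|h\|_\infty-\frac3{5\sqrt N},\ |s|-\frac45\Big\}.$$
The oracle for $g$ returns the gradient of one active affine piece, which is a signed coordinate vector. We say that it *touches* that coordinate.

Both functions are 1-Lipschitz, and $g(0)<0$. The feasible set is a box whose corners lie on the unit sphere. The optimal value is $-\frac1M\big(\frac35+\frac4{110}\big)$.

*Step 1: some iterate has $s\ge1/2$.* Suppose not. Then $\widehat s<1/2$. Also, $g(\widehat x)\le\delta$ gives $N^{-1/2}\sum_k\widehat h_k\le\frac35+\frac1{100}$. Hence
$$M\big(f(\widehat x)-f(x_*)\big)>\frac3{220}-\frac1{100}>\frac1{300}\ge M\varepsilon,$$
which contradicts accuracy. Let $\tau\in[1,T]$ be the first time at which some agent has $s\ge1/2$.

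*Step 2: a linear recursion.* The projection multiplies by a factor $\pi_i(t)\in(0,1]$. The matrix $P(t)=\operatorname{diag}(\pi_i(t))W$ is nonnegative, with row sums at most one.

If $0\le s<1/2$, then $|s|-\frac45<-\frac3{10}\le-\frac3{5\sqrt N}$, so the oracle does not touch $s$. By induction, for $t<\tau$ the vector $\xi(t)=(22s_i(t))_{i\le n}$ is nonnegative and satisfies
$$\xi(t+1)=P(t)\Big(\xi(t)+\frac{\alpha(t)}M\mathbf 1\Big).$$
The vector $(\sqrt N h_{i,k}(t))_{i\le n}$ satisfies the same recursion at every step at which no agent touches $h_k$.

*Step 3: the effect of one block.* Let $u<v\le\tau$ with $v-u\le w$, and let $A=\sum_{t=u}^{v-1}\alpha(t)$. Write $\Phi(v,t)=P(v-1)\cdots P(t)$. Then
$$\xi(v)=\Phi(v,u)\xi(u)+b,\qquad b:=\frac1M\sum_{t=u}^{v-1}\alpha(t)\Phi(v,t)\mathbf 1.$$

At most $\nu w\le N/2$ coordinates are touched during $[u,v)$. Let $U$ be the set of untouched coordinates of $h$. For each agent $i$,
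$$h_{i,U}(v)-\sum_j\Phi(v,u)_{ij}\,h_{j,U}(u)=\frac{b_i}{\sqrt N}\mathbf 1_U.$$
All iterates lie in $\mathbb B$, so the left side has norm at most 2. Since $|U|\ge N/2$, we get $b_i\le2\sqrt2<3$. Clearly $b_i\le A/M$ as well.

For $u\le t<v$, we have $\Phi(v,u)\mathbf 1\le\Phi(v,t)\mathbf 1$ entrywise. Therefore
$$\frac AM\,\Phi(v,u)\mathbf 1\le b\le3\cdot\mathbf 1.$$
With $E(t)=\max_i\xi_i(t)$, and reading $3M/0$ as $+\infty$, these bounds give
$$E(v)\le\min\Big\{1,\frac{3M}A\Big\}E(u)+\min\Big\{\frac AM,3\Big\}.\tag{9}$$

*Step 4: conclusion.* We have $E(0)=0$, $E(t)<11$ for $t<\tau$, and $E(\tau)\ge11$. Let $K=\lfloor(\tau-1)/w\rfloor$. Applying (9) on $[Kw,\tau)$ gives $E(Kw)\ge8$.

If $j\le K$ and $A_j>33M$, then (9) gives $E(jw)\le1+3=4$. Any other block increases $E$ by at most $\min\{A_j/M,3\}$. Consider the blocks $j\le K$ that follow the last block with $A_j>33M$, or all of them if there is no such block. Together they increase $E$ by at least 4. This proves (3).

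Now suppose $\alpha$ is non-increasing. The first block with $A_j\le33M$ contributes at most $3M$ to (3). So the steps after it sum to at least $M$. Each of them is at most $A_j/w\le33M/w$, which proves (4). ∎

### B. Proof of Lemma 2

(i) For a collection $x=(x_1,\dots,x_n)$, define
$$D(x)=\frac1n\sum_i\|x_i-x_*\|^2,\qquad V(x)=\frac1n\sum_i\|x_i-\bar x\|^2=\frac1{2n^2}\sum_{i,j}\|x_i-x_j\|^2.$$
Then $D(x)=\|\bar x-x_*\|^2+V(x)$.

Fix $t$, omit it from the notation, and let $z_i=\sum_jW_{ij}y_j$. We have $\bar z=\bar y$ and $V(z)\le\sigma_2(W)^2V(y)$. Thus
$$D(y)-D(z)=V(y)-V(z)\ge\gamma V(z).$$
The projection is non-expansive and fixes $x_*$, so it increases neither $D$ nor $V$. Hence $\Psi(t):=D(x(t))+\gamma V(x(t))$ satisfies $\Psi(t+1)\le D(y)$. Also $0\le\Psi(t)\le5$.

Convexity, $g(x_*)\le0$, and $\mu_i=\frac12[g(x_i)]_+$ give
$$\begin{aligned}\|y_i-x_*\|^2&\le\|x_i-x_*\|^2-2\alpha\big(f_i(x_i)-f_i(x_*)\big)-2\mu_ig(x_i)+2\alpha^2+2\mu_i^2\\&=\|x_i-x_*\|^2-2\alpha\big(f_i(x_i)-f_i(x_*)\big)-\tfrac12[g(x_i)]_+^2+2\alpha^2.\end{aligned}$$
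We average over $i$ and use three estimates:

- $\frac1n\sum_if_i(x_i)\ge f(\bar x)-\sqrt{V(x)}$, by Lipschitz continuity;
- $2\alpha\sqrt{V(x)}\le\gamma V(x)+\alpha^2/\gamma$;
- $\frac1n\sum_i[g(x_i)]_+^2\ge[g(\bar x)]_+^2$, by convexity.

The result is
$$\Psi(t+1)\le\Psi(t)-2\alpha(t)\big(f(\bar x(t))-f(x_*)\big)-\tfrac12[g(\bar x(t))]_+^2+\frac{3\alpha(t)^2}\gamma.$$
Sum over $I$, using $\alpha(t)/a\le1$ and Jensen's inequality:
$$2A_IF+\frac{A_I}{2a}G^2\le5+\frac{3aA_I}\gamma.$$
Multiplying by $2a/A_I$ gives (5).

(ii) Let $F_j$ and $G_j$ correspond to $I_j$. By (5) and the hypotheses,
$$4a_jF_j+G_j^2\le16\delta^2.$$
Since $F_J\ge-2$ and $a_J<2\delta^2$, we have $G_J^2\le32\delta^2$. So the index $j$ in Step 2 exists. If $j=0$, then $F_0\le4\delta^2/a_0$ and $G_0\le6\delta$.

If $j>0$, then $\theta\in(0,1)$ and $G_{j-1}=6\delta/\theta$. By convexity, $g(\widehat x)\le\theta G_{j-1}+G_j\le12\delta$. Since $a_{j-1}=2a_j$, convexity also gives
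$$4a_{j-1}\big(f(\widehat x)-f(x_*)\big)\le\theta\Big(16\delta^2-\frac{36\delta^2}{\theta^2}\Big)+32(1-\theta)\delta^2=\Big(32-16\theta-\frac{36}\theta\Big)\delta^2<0.\qquad∎$$

### C. Proof of Theorem 3

*Lower bound.* Suppose a method is $(\varepsilon,\varepsilon)$-accurate, and put $\delta=1700\sqrt\nu\,\varepsilon$. We show that $\rho_T\le\delta$. This is trivial if $\delta\ge1$.

Otherwise, Lemma 1 applies with both accuracies equal to $\varepsilon$, and (8) gives $w\ge66/\delta^2$. For $a\in[\delta^2,\delta]$, take $M=2a/\delta^2$. Then $2\le M\le2/\delta\le1/(300\varepsilon)$ and $33M/w\le a$. By (4), $S_T(a)\ge M\ge a/\delta^2$. Thus $\delta$ is admissible.

*Upper bound.* Since $\mathcal E_T\le1$, it suffices to show that $\mathcal E_T\le12\delta/\sqrt\gamma$ for every admissible $\delta\le\sqrt\gamma$. Take $a_0=\sqrt\gamma\,\delta$ and $I_j=\{t<T:\alpha(t)\le a_j\}$. These sets are intervals because $\alpha$ is non-increasing. By (6), Lemma 2(ii) applies, and it gives accuracy $(4\delta/\sqrt\gamma,12\delta)$. ∎

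### D. Proof of Theorem 4

*(b) implies (a).* Take $\alpha(t)=(t+1)^{r-1}$. Run Step 1 of Algorithm 1 and return $\widehat x_I$ for $I=[\lfloor T/2\rfloor,T)$. We may use $a=2T^{r-1}$ in (5), and $A_I\ge T^r/2$. Hence
$$F\le5T^{-r}+3T^{r-1}/\gamma=O(T^{-r}).$$
Using $F\ge-2$ in (5) also gives $G^2=O(T^{r-1})=O(T^{-2q})$.

*(a) implies (b).* For large $T$, apply (4) and (8) with the smallest and the largest allowed $M$. These give, respectively,
$$\alpha(T-1)=O(T^{-2q}),\qquad\sum_{t<T}\alpha(t)=\Omega(T^r).\tag{10}$$
The first estimate holds for all large $T$, so it may be summed. Comparing with the second forces $2q<1$ and $r\le1-2q$.

The bound $r\le1/2$ is the classical one [12]. Take $d=nT+1$, $f_i(x)=\max_k(-x_k)$, and $g(x)=\|x\|-1$. Let $\nabla f_i$ return minus a coordinate vector, and let $\nabla g(0)=0$. Each step makes at most $n$ new coordinates nonzero, so the output has a zero coordinate. Thus $f(\widehat x)\ge0$, whereas $f(x_*)=-1/\sqrt d$.

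*The last claim.* Suppose $\rho_T<cT^{-1/3}$ for all large $T$. Taking $a=\delta^2$ and $a=\delta$ in (6) gives
$$\alpha(T-1)\le c^2T^{-2/3},\qquad\sum_{t<T}\alpha(t)\ge T^{1/3}/c.$$
Summing the first inequality yields $3c^2\ge1/c$. Hence $\limsup_T T^{1/3}\rho_T\ge3^{-1/3}$, and Theorem 3 completes the proof. ∎

### E. Proof of Theorem 5

All agents receive the same objective, so we follow one iterate $x(t)$, with factors $\pi(t)$. Note that $N\ge4$. Put $b=1/(2\sqrt N)$, so that $\delta\le b/16$.

Write $x=(z,h,p)\in\mathbb R^{T+1}\times\mathbb R^N\times\mathbb R^3$. Let $c_j=\sqrt N/(16(N+j))$ for $1\le j\le T+1$, so that $\|c\|\le1/16$. Define
$$f_i(x)=\frac1M\Big(\max\big\{0,\ p_1-p_2,\ p_2-p_3-\tfrac18\big\}-\langle c,z\rangle\Big),$$
$$g_0(x)=\max\big\{\|z\|_\infty,\ \|h-b\mathbf 1\|_\infty,\ b|p_1-\tfrac12|,\ |p_2|-\tfrac12,\ |p_3|-\tfrac38\big\}.$$
Both functions are 1-Lipschitz, and $g_0\ge0$. On the box $\{g_0=0\}$ we have $\|x\|^2\le57/64$. We can therefore choose $\zeta\in(0,b/16]$ such that $g:=g_0-\zeta$ has its feasible set in $\mathbb B$.

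The point $(0,\,b\mathbf 1,\,(\frac12,\frac12,\frac38))$ is strictly feasible and has objective value zero. Hence $f(x_*)\le0$.

The oracle for $f_i$ uses the first active term of the maximum. The oracle for $g$ returns the gradient of one active affine piece, and so touches one coordinate.

*Step 1: the steps after $p_1$ is first touched sum to at least $M/8$.* The bound $g(\widehat x)\le\delta$ gives $\widehat p_1\ge3/8$. If $\widehat p_3=0$, the maximum in $f(\widehat x)$ is at least $\frac12(\widehat p_1-\frac18)\ge\frac18$. Since $\widehat x\in\mathbb B$, this would give $f(\widehat x)\ge1/(16M)>\varepsilon$. So $p_3$ is nonzero in some iterate.

While $p_3=0$ and $0\le p_2<1/8$, the oracle for $g$ touches neither $p_2$ nor $p_3$, and the third term in $f_i$ is inactive. During this time $p_3$ stays zero and
$$0\le p_2(t+1)\le p_2(t)+\alpha(t)/M.$$
Hence $p_2$ must reach $1/8$.

Until $p_1$ is touched, $p$ stays zero. So there is a first time $\tau<T$ at which $p_1$ is touched, and
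$$g_0(x(\tau))=b/2,\qquad\sum_{t=\tau}^{T-1}\alpha(t)\ge M/8.\tag{11}$$

*Step 2: there is little shrinkage just before $\tau$.* Call a time $t$ *calm* if $g_0(x(t))\le b$. If $h_k$ is touched while $h_k\in[0,2b]$, that time is calm.

By (11), $h_k(\tau)\ge b/2$ for every $k$. So each $h_k$ is touched before $\tau$, and its first touch is at a calm time. Let $t_k$ be the last calm time before $\tau$ at which $h_k$ is touched. These $N$ times are distinct. Let $k$ be the index of the smallest, and let $u$ be the second smallest. Then $\ell:=\tau-u\ge N-1$.

Since $u$ is calm, $h_k(u)\in[0,2b]$. Multiplication by $\pi(t)$ preserves this interval. A touch of $h_k$ in this interval during $[u,\tau)$ would be calm and later than $t_k$, which is impossible. By induction, $h_k$ is not touched during $[u,\tau)$. Therefore
$$\Phi:=\prod_{t=u}^{\tau-1}\pi(t)=\frac{h_k(\tau)}{h_k(u)}\ge\frac14.$$

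*Step 3: the stepsizes are already small at $\tau$.* Some $z_j$ with $j\le\ell+1$ is not touched during $[u,\tau)$. With $A=\sum_{t=u}^{\tau-1}\alpha(t)$,
$$\frac b2\ge z_j(\tau)\ge\Phi\Big(z_j(u)+\frac{c_jA}M\Big).$$
Since $u$ is calm, $z_j(u)\ge-b$. It follows that $c_jA/M\le3b$. Also $N+j\le3\ell$, so $c_j\ge\sqrt N/(48\ell)$. Hence $A/\ell\le72M/N$.

By monotonicity, $\alpha(t)\le72M/N$ for all $t\ge\tau$. Together with (11), this proves (7).

*Consequences.* Suppose the method is $(\varepsilon,\varepsilon)$-accurate, and put $\delta=1700\varepsilon<1$. Apply (7) with both accuracies equal to $\varepsilon$, so that $N\ge576/\delta^2$. For $a\in[\delta^2,\delta]$, take $M=8a/\delta^2\in[2,1/(20\varepsilon)]$. This gives $S_T(a)\ge a/\delta^2$, which is the lower bound of Theorem 3.

The extreme values of $M$ in (7) give (10), and the proof of $r\le1/2$ applies to outputs in the span. All upper bounds persist because our methods are anonymous relaxed methods. ∎

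### F. Proof of Theorem 6

(i) By (3), we have $4M\le\sum_{j:A_j\le33M}A_j$. Divide by $M^2$ and integrate over $M\in[2,1/(300\varepsilon)]$:
$$4\log\frac1{600\varepsilon}\le\sum_{j:\,A_j>0}A_j\int_{A_j/33}^\infty\frac{dM}{M^2}\le\frac{33T}w.$$
Now apply (8).

(ii) Take $a_0=\delta^2/\varepsilon\in[\delta^2,\sqrt\gamma\,\delta]$. For $j=0,\dots,\lfloor\log_2(1/\varepsilon)\rfloor$, use the stepsize $2^{-j}a_0$ on an interval $I_j$ of $\lceil\delta^{-2}\rceil$ steps. Lemma 2(ii) gives the claim.

(iii) In stage $k=1,2,\dots$, use the stepsizes $2^{-k},2^{-k-1},\dots,4^{-k}$ in this order, each for $4^k$ steps. The iterates are not reset between stages.

For $T\ge8$, let $k$ be the last completed stage, and put $\delta=2^{-k}$. Then
$$4^k\le T<\sum_{l=1}^{k+1}(l+1)4^l\le16k\,4^k,$$
so $\delta^2\le8\log_2T/T$.

If $\delta\le\sqrt\gamma$, let $a_0$ be the largest stepsize of stage $k$ that is at most $\sqrt\gamma\,\delta$. Then $a_0>\sqrt\gamma\,\delta/2$. Lemma 2(ii), applied to the constant pieces of this stage, gives accuracy $(8\delta/\sqrt\gamma,12\delta)$. If $\delta>\sqrt\gamma$, use $\mathcal E_T\le1$. In both cases,
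$$\mathcal E_T\le\frac{12\delta}{\sqrt\gamma}\le34\sqrt{\frac{\log_2T}{\gamma T}}.\qquad∎$$
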